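\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Adm}{\mathit{Adm}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Short Proofs of the Postulate and Complexity Theorems\\
for CTL Model Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CTL model update changes a finite Kripke model as little as possible
so that it satisfies a given formula. Zhang and Ding's two main
theorems on this notion say that it obeys the Katsuno--Mendelzon
postulates (U1)--(U8), and that recognizing an admissible update is
co-NP-complete, even for formulas $\EX\psi$ with $\psi$ propositional.
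We give short proofs of both. One elementary lemma yields (U3), a
single argument for (U5), (U6) and (U7), and membership in co-NP.
Hardness needs only models with one state. As in the original proof,
the postulates are read as statements about sets of models. For (U2) we
assume that moving the initial state counts as a change. Examples show
that both provisos are necessary.
\end{abstract}

\section{Introduction}

When a model checker rejects a design, the design has to be repaired,
preferably without disturbing the parts that already work. Zhang and
Ding (2008) formalized this task for Computation Tree Logic (CTL). They
order Kripke models by their closeness to a given model $M$, and call a
model of $\phi$ an \emph{admissible} update of $M$ if no model of
$\phi$ is strictly closer. Their two main results about admissibility
are that the induced operator satisfies the update postulates of
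Katsuno and Mendelzon (their Theorem~1), and that deciding
admissibility is co-NP-complete (their Theorem~5). This paper reproves
both.

\subsection{Motivation}

The repair of Kripke models has been approached from several
directions. Buccafurri, Eiter, Gottlob, and Leone (1999) used abduction
to add and delete transitions. Attie and Saklawi (2007) showed that
repair by deletion alone is NP-complete. Carrillo and Rosenblueth
(2014) designed a recursive update algorithm that protects subformulas
already satisfied, and Guerra and Wassermann (2019) characterized model
repair by postulates in the style of belief revision. For the two
theorems above, we know of no proofs simpler than Zhang and Ding's own.

Their proof of the postulates follows the pattern of Katsuno and
Mendelzon (1991), whose representation theorem concerns a finite
propositional language. It gives separate arguments for (U5), (U6) and
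(U7). These arguments assume that below any non-admissible model of a
formula there is an admissible one, which needs justification when
there are infinitely many models. Their proof of membership in co-NP
guesses a closer model without bounding its size. We observe that one
finiteness argument settles both points, and that little remains to be
done once it has been made.

\subsection{Contributions of This Paper}

The proof is simplified in three ways.
\begin{enumerate}
\item Both theorems rest on one lemma: a non-admissible model of $\phi$
is beaten by an admissible one that uses no further states and alters
only the atoms of $\phi$.
\item The three arguments for (U5), (U6) and (U7) become instances of
one rule, whose proof takes two sentences.
\item The hardness proof uses one state in place of two. On such models
closeness is set inclusion, so a chain of equivalences replaces the
original case analysis.
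\end{enumerate}

The ingredients have a history. The existence of a minimal model below
each non-minimal one is the \emph{smoothness} condition of Kraus,
Lehmann, and Magidor (1990). Postulates (U5), (U6) and (U7) are
relatives of the Chernoff, Aizerman and expansion conditions on choice
functions (see Moulin, 1985), and we claim no novelty for our rule as a
fact about orderings. That minimal change leaves unmentioned atoms
alone is familiar from Winslett's (1988) update. Our reduction is the
standard one for checking minimality of a propositional model, a
problem shown co-NP-complete by Cadoli (1992); see also Eiter and
Gottlob (1992). Our contribution is the shorter route through these
ideas. The only external results we use are polynomial-time CTL model
checking and the co-NP-hardness of unsatisfiability.

Section~2 fixes notation. Section~3 defines admissible updates and
proves the lemma. Sections~4 and~5 prove the two theorems, and
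Section~6 concludes.

\section{Preliminaries}

In this section we collect what is needed about CTL and belief update.

\subsection{CTL Syntax and Semantics}

Fix a set $AP$ of atoms, finite or infinite, and an infinite supply of
state names.

\begin{definition}[Model]
A \emph{model} is a tuple $M=(S,R,L,s)$, where $S$ is a finite set of
states, $R\subseteq (S\cup\{\sharp\})\times S$ is a set of transitions,
$L:S\to 2^{AP}$ is a labeling, and $s\in S$ is a \emph{designated}
state with $(\sharp,s)\in R$. Here $\sharp\notin S$ is an unlabeled
dummy state, whose successors are called \emph{initial}.
\end{definition}

The components of another model $N$ are written $S_N,R_N,L_N,s_N$.
Zhang and Ding (2008, Section~3.2) introduce $\sharp$ so that moving
the designated state counts as a change of transitions. It has that
effect under the following convention.
\begin{quote}
(D) The designated state of every model is its only initial state.
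\end{quote}
We use (D) only for postulate (U2), which is false without it
(Example~\ref{ex:D}).

CTL formulas are built from atoms by the Boolean connectives and the
operators AX, EX, AF, EF, AG, EG, A[$\cdot$U$\cdot$] and
E[$\cdot$U$\cdot$], with the usual semantics. We write $M\models\phi$
if $\phi$ holds at the designated state of $M$, and $\Mod(\phi)$ for
the set of such $M$. Whether $M\models\phi$ does not depend on atoms
absent from $\phi$, and it can be decided in time polynomial in the
sizes of $M$ and $\phi$ (Clarke, Emerson, \& Sistla, 1986).\footnote{They
require every state to have a successor. Our proofs hold with or
without this requirement. Without it, a model checker first finds the
states that start an infinite path, by repeatedly discarding states
with no successor, and searches for paths within that set.}

\subsection{Belief Update}

The postulates of Katsuno and Mendelzon (1991) constrain the result
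$T\diamond\mu$ of updating a knowledge base $T$ by a formula $\mu$.
They refer to $T$ and $T\diamond\mu$ only through their models, so we
state them for sets of models.
\begin{quote}
\begin{tabular}{@{}ll}
(U1) & $T\diamond\mu\subseteq\Mod(\mu)$.\\
(U2) & If $T\subseteq\Mod(\mu)$, then $T\diamond\mu=T$.\\
(U3) & If $T$ and $\Mod(\mu)$ are nonempty, so is $T\diamond\mu$.\\
(U4) & $T\diamond\mu$ depends only on the sets $T$ and $\Mod(\mu)$.\\
(U5) & $(T\diamond\mu)\cap\Mod(\alpha)\subseteq
        T\diamond(\mu\wedge\alpha)$.\\
(U6) & If $T\diamond\mu_1\subseteq\Mod(\mu_2)$ and
       $T\diamond\mu_2\subseteq\Mod(\mu_1)$, then
       $T\diamond\mu_1=T\diamond\mu_2$.\\
(U7) & If $|T|=1$, then $(T\diamond\mu_1)\cap(T\diamond\mu_2)\subseteq
        T\diamond(\mu_1\vee\mu_2)$.\\
(U8) & $(T_1\cup T_2)\diamond\mu=(T_1\diamond\mu)\cup(T_2\diamond\mu)$.
\end{tabular}
\end{quote}
A knowledge base given by a formula $\psi$ is the case $T=\Mod(\psi)$.

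\section{Minimal Change for CTL Model Update}

Throughout this section, $M=(S,R,L,s)$ is the model to be updated.

\subsection{Defining Minimal Change}

Let $\sd$ denote symmetric difference. The changes that lead from $M$
to a model $N$ are recorded by
\begin{align*}
G(N)&=(S\sd S_N)\cup(R\sd R_N)
  &&\text{(changed states and transitions),}\\
d_N(t)&=L(t)\sd L_N(t)\quad\text{for }t\in S\cap S_N
  &&\text{(changed atoms at $t$),}\\
C(N)&=\{t\in S\cap S_N\mid d_N(t)\neq\emptyset\}
  &&\text{(relabeled states).}
\end{align*}

\begin{definition}[Closeness ordering]\label{def:order}
For models $K$ and $N$, we write $K\leq_M N$ if
\begin{enumerate}
\item[(1)] $G(K)\subseteq G(N)$ and $C(K)\subseteq C(N)$, and
\item[(2)] in case $C(K)=C(N)$, also $d_K(t)\subseteq d_N(t)$ for all
$t\in C(K)$.
\end{enumerate}
We write $K<_M N$ if $K\leq_M N$ and $N\not\leq_M K$.
\end{definition}

This is Zhang and Ding's Definition~4. Their difference sets for the
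primitive operations PU1--PU5 are, in order, $R_N-R$, $R-R_N$, $C(N)$,
$S_N-S$ and $S-S_N$. These depend only on $M$ and $N$, and we have
merged four of them into $G(N)$.

The relation $\leq_M$ is reflexive. It is also transitive. If
$K\leq_M K'\leq_M N$, the inclusions in (1) compose. If moreover
$C(K)=C(N)$, then $C(K')$ equals both, so the inclusions in (2) compose
too. Hence $\leq_M$ is a preorder, and a chain with at least one strict
step has strictly ordered ends.

\begin{definition}[Admissible update]
A model $N$ is an \emph{admissible update} of $M$ by $\phi$ if
$N\models\phi$ and no model $K$ of $\phi$ has $K<_M N$. The set of
these $N$ is denoted $\Adm_M(\phi)$. For a set $T$ of models, let
\[
T\diamond_c\phi=\bigcup_{M\in T}\Adm_M(\phi).
\]
\end{definition}

For $T=\Mod(\psi)$, this is the set that Zhang and Ding denote by
$\Mod(\psi\diamond_c\phi)$.

\subsection{Witnesses of Non-Admissibility}

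Let $P$ be the finite set of atoms occurring in $\phi$, and put
$L(t)=\emptyset$ for $t\notin S$. Call a model $K$ \emph{plain} (for
$M$ and $\phi$) if $L_K(t)-P=L(t)-P$ for every $t\in S_K$.

\begin{lemma}\label{lem}
If $N\models\phi$ and $N\notin\Adm_M(\phi)$, then there is a plain
$K\in\Adm_M(\phi)$ with $K<_M N$ and $S_K\subseteq S\cup S_N$.
\end{lemma}

\begin{proof}
For any model $K$, obtain a plain model $K^\circ$ by replacing each
label $L_K(t)$ with $(L_K(t)\cap P)\cup(L(t)-P)$. The atoms of $\phi$
keep their values, so $K^\circ\models\phi$ if $K\models\phi$. Also
$G(K^\circ)=G(K)$ and $d_{K^\circ}(t)=d_K(t)\cap P$, so
$K^\circ\leq_M K$.

Let $W$ be the set of plain models $K$ of $\phi$ with $K<_M N$. Since
$N$ is not admissible, some model $H$ of $\phi$ has $H<_M N$, and then
$H^\circ\in W$. Every $K\in W$ has $S_K\subseteq S\cup S_N$, because
$G(K)\subseteq G(N)$. Thus $W$ is nonempty and finite, and it has a
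$<_M$-minimal element $K$. If some model $J$ of $\phi$ had $J<_M K$,
then $J^\circ$ would be an element of $W$ strictly below $K$. So $K$ is
admissible.
\end{proof}

Section~4 uses the admissibility of this witness, and Section~5 uses
its small size.

\section{Semantic Properties}

We first prove the postulates and then explain the form in which they
are stated.

\subsection{Relationship to Propositional Belief Update}

\begin{theorem}\label{thm:post}
For arbitrary sets of models and arbitrary CTL update formulas,
$\diamond_c$ satisfies (U1) and (U3)--(U8). Under convention (D) it
also satisfies (U2).
\end{theorem}

\begin{proof}
(U1), (U4) and (U8) hold by the definition of $\diamond_c$. (U3) holds
because, for $M\in T$, any model of $\mu$ either lies in $\Adm_M(\mu)$
or yields a member of it by Lemma~\ref{lem}.

For (U2), note that $G(M)=C(M)=\emptyset$. Hence $M\leq_M N$ for every
$N$, while $N\leq_M M$ forces $N$ to have the states, transitions and
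labels of $M$, and so $N=M$ by (D). Therefore $\Adm_M(\mu)=\{M\}$
whenever $M\models\mu$.

The other three postulates are instances of one rule.
\begin{quote}
\emph{Let $\Gamma$ be a set of formulas such that each member of
$\Adm_M(\chi)$ satisfies some formula of $\Gamma$. If $N\models\chi$
and $N\in\Adm_M(\gamma)$ for all $\gamma\in\Gamma$, then
$N\in\Adm_M(\chi)$.}
\end{quote}
Indeed, otherwise Lemma~\ref{lem} gives $K\in\Adm_M(\chi)$ with
$K<_M N$. This $K$ satisfies some $\gamma\in\Gamma$, contradicting
$N\in\Adm_M(\gamma)$.

Apply the rule to each $M\in T$ as follows.
\begin{center}
\begin{tabular}{llll}
 & $\chi$ & $\Gamma$ & $N$ ranges over\\ \hline
(U5) & $\mu\wedge\alpha$ & $\{\mu\}$ & $\Adm_M(\mu)\cap\Mod(\alpha)$\\
(U6) & $\mu_2$ & $\{\mu_1\}$ & $\Adm_M(\mu_1)$\\
(U7) & $\mu_1\vee\mu_2$ & $\{\mu_1,\mu_2\}$ &
       $\Adm_M(\mu_1)\cap\Adm_M(\mu_2)$
\end{tabular}
\end{center}
In the first and last rows, $N\models\chi$ and the condition on
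$\Gamma$ follow from the meaning of $\wedge$ and $\vee$. In the middle
row they are the two hypotheses of (U6). Taking unions over $M\in T$
gives (U5), (U7) and one inclusion of (U6). The other inclusion is
symmetric.
\end{proof}

\subsection{Discussions}

The next two examples are not part of the proof. They show that
Theorem~\ref{thm:post} gives up nothing that is true in the original
statement.

\begin{example}\label{ex:D}
Postulate (U2) needs (D). Let $M$ have two initial states $s$ and $t$,
each with a loop, with $s$ designated, $L(s)=\{p\}$ and
$L(t)=\emptyset$. Let $N$ be the same structure with $t$ designated.
Then $G(N)=C(N)=\emptyset$, so $N\in\Mod(p)\diamond_c\top$, although
$N\notin\Mod(p)$.
\end{example}

Zhang and Ding speak of $\psi\diamond_c\phi$ as a CTL formula, though
their proof uses only its set of models. Whenever a formula with that
set of models exists, Theorem~\ref{thm:post} applies to it. In general
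there is none.

\begin{example}
Let $U=\Mod(p\wedge\AX p)\diamond_c\neg p$. A single looping state with
empty label belongs to $U$, as an update of the same loop labeled
$\{p\}$. Let $N$ have two states $u$ and $v$, all four transitions
between them, and empty labels, with $u$ its only initial state. In
both models every state has an empty label and a successor, so they
satisfy the same CTL formulas.

Yet $N\notin U$. For any model $M=(S,R,L,s)$ of $p\wedge\AX p$, we find
a model $K$ of $\neg p$ with $K<_M N$. If $s=v$, take $N$ and restore
the label of $v$. If $s\notin\{u,v\}$, take $N$ and restore the states
of $S-S_N$ with their labels and outgoing transitions. If $s=u$, take
$M$ and delete $p$ from $L(u)$. In this last case $K\leq_M N$, while
$N\leq_M K$ would give $(u,v)\in R$ and $L(v)=\emptyset$, contrary to
$M\models\AX p$. Hence no CTL formula defines $U$.
\end{example}

\section{Computational Properties}

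We now turn to recognizing admissible updates. Input models are given
explicitly, as finite lists of states, transitions and labels, and the
number of atoms is not bounded in advance. Convention (D) may be
imposed or not.

\begin{theorem}\label{thm:conp}
Given models $M$ and $N$ and a CTL formula $\phi$, deciding whether
$N\in\Adm_M(\phi)$ is co-NP-complete. It remains co-NP-hard when $M$
and $N$ have one state each (apart from $\sharp$) and $\phi=\EX\psi$
with $\psi$ propositional.
\end{theorem}

\begin{proof}
\emph{Membership.} By Lemma~\ref{lem}, $N\notin\Adm_M(\phi)$ if and
only if either $N\not\models\phi$, or some plain $K$ with
$S_K\subseteq S\cup S_N$ satisfies $K\models\phi$ and $K<_M N$. Such a
$K$ is specified by $O(n^2+n|\phi|)$ bits, where $n=|S\cup S_N|$. All
conditions can be checked in polynomial time, by model checking and by
the inclusion tests of Definition~\ref{def:order}.

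\emph{Hardness.} For a finite set $Y$ of atoms, let $M_Y$ be the model
with one state $s$, transitions $(\sharp,s)$ and $(s,s)$, and label
$Y$. Identify $Y$ with the assignment that makes exactly its members
true. Then $M_Y\models\EX\psi$ if and only if $Y\models\psi$, for
propositional $\psi$. Take $M=M_\emptyset$, so that $G(M_Y)=\emptyset$
and $d_{M_Y}(s)=Y$. By Definition~\ref{def:order}, for any finite $X$
the models $K\leq_M M_X$ are exactly the $M_Y$ with $Y\subseteq X$, and
the strictly closer ones are those with $Y\subsetneq X$.

We reduce from unsatisfiability of a propositional formula $\alpha$,
which is co-NP-hard (Cook, 1971). After conjoining $a\wedge\neg b$ for
fresh atoms $a,b$, we may assume that the all-true and all-false
assignments falsify $\alpha$. Let $X$ be the set of atoms of $\alpha$,
and put
\[
\psi=\alpha\vee\bigwedge_{x\in X}x .
\]
Since $M_X\models\EX\psi$, we have
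\begin{align*}
M_X\in\Adm_M(\EX\psi)
&\iff \text{no $Y\subsetneq X$ satisfies $\psi$}\\
&\iff \text{no $Y\subsetneq X$ satisfies $\alpha$}\\
&\iff \text{$\alpha$ is unsatisfiable.}\qedhere
\end{align*}
\end{proof}

In these instances $\EX\psi$ is satisfiable and fails in $M$, so they
meet Zhang and Ding's standing assumption and call for an actual
repair. On a single loop, $\psi$ is equivalent to each of AX$\psi$,
EX$\psi$, AF$\psi$, EF$\psi$, AG$\psi$ and EG$\psi$. The same reduction
therefore gives hardness for each of these forms, and for purely
propositional formulas.

\section{Concluding Remarks}

We have derived the postulate theorem and the co-NP upper bound from
one finiteness lemma, and the lower bound from a single looping state.
The lemma and Theorem~\ref{thm:post} use only that $\wedge$ and $\vee$
have their Boolean meaning and that each formula depends on finitely
many atoms. They therefore hold unchanged for CTL$^*$ and the modal
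$\mu$-calculus. The upper bound needs, in addition, polynomial-time
model checking.

We have not treated Zhang and Ding's results on special formula classes
and committed models, or the correctness of their nondeterministic
algorithm (their Theorem~8). The last cannot hold for every run. On
$M_\emptyset$ and $\EX(p\wedge q)\vee\EX p$, the algorithm may choose
the first disjunct and return $M_{\{p,q\}}$, although $M_{\{p\}}$ is
strictly closer.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Attie, P., \& Saklawi, J. (2007). Model and program repair via
SAT solving. arXiv:0710.3332.

\item Buccafurri, F., Eiter, T., Gottlob, G., \& Leone, N. (1999).
Enhancing model checking in verification by AI techniques.
\emph{Artificial Intelligence}, 112, 57--104.

\item Cadoli, M. (1992). The complexity of model checking for
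circumscriptive formulae. \emph{Information Processing Letters}, 44,
113--118.

\item Carrillo, M., \& Rosenblueth, D.~A. (2014). CTL update of Kripke
models through protections. \emph{Artificial Intelligence}, 211,
51--74.

\item Clarke, E.~M., Emerson, E.~A., \& Sistla, A.~P. (1986). Automatic
verification of finite-state concurrent systems using temporal logic
specifications. \emph{ACM Transactions on Programming Languages and
Systems}, 8, 244--263.

\item Cook, S.~A. (1971). The complexity of theorem-proving procedures.
In \emph{Proceedings of STOC 1971}, pp.~151--158.

\item Eiter, T., \& Gottlob, G. (1992). On the complexity of
propositional knowledge base revision, updates, and counterfactuals.
\emph{Artificial Intelligence}, 57, 227--270.

\item Guerra, P.~T., \& Wassermann, R. (2019). Two AGM-style
characterizations of model repair. \emph{Annals of Mathematics and
Artificial Intelligence}, 87, 233--257.

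\item Katsuno, H., \& Mendelzon, A.~O. (1991). On the difference
between updating a knowledge base and revising it. In
\emph{Proceedings of KR 1991}, pp.~387--394.

\item Kraus, S., Lehmann, D., \& Magidor, M. (1990). Nonmonotonic
reasoning, preferential models and cumulative logics.
\emph{Artificial Intelligence}, 44, 167--207.

\item Moulin, H. (1985). Choice functions over a finite set: A summary.
\emph{Social Choice and Welfare}, 2, 147--160.

\item Winslett, M. (1988). Reasoning about action using a possible
models approach. In \emph{Proceedings of AAAI 1988}, pp.~89--93.

\item Zhang, Y., \& Ding, Y. (2008). CTL model update for system
modifications. \emph{Journal of Artificial Intelligence Research}, 31,
113--155. arXiv:1111.0054.

\end{list}

\end{document}
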